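\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\err}{\mathrm{err}}
\newcommand{\unf}{\mathrm{unf}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\CSC}{\mathrm{CSC}}
\newcommand{\negl}{\mathrm{negl}}

\title{Breaking the Quadratic Barrier:\\ Learning for Subgroup Fairness with $\tilde O(d^2\nu^{-4/3})$ Oracle Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subgroup fairness asks a classifier to equalize a statistic, such as its false positive rate, over every group in a rich class $\cG$. Kearns, Neel, Roth and Wu showed that the best subgroup-fair mixture of classifiers from a class $\cH$ can be found to accuracy $\nu$ using cost-sensitive classification oracles for $\cH$ and $\cG$. On $n$ examples, with classes of VC dimension at most $d$, their algorithm makes $\tilde O(d\sqrt n\,\nu^{-8})$ oracle calls. General methods for saddle point problems reduce this to $\tilde O(\nu^{-2})$, which is the natural limit of averaging oracle answers.

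We give a randomized polynomial time algorithm that makes $\tilde O(d^2\nu^{-4/3})$ calls to the two oracles in total, under the same assumptions. It simulates a learning dynamic with long memory, whose regret bound limits the movement of the players on every time scale. This lets the players reuse most of their old oracle answers. Both randomness and a bound on $d$ are essential: without either one, $\Omega(\nu^{-2})$ calls are needed.
\end{abstract}

\section{Introduction}

A classifier can treat a few large demographic groups equally while treating their intersections very unequally. Kearns, Neel, Roth and Wu \cite{KNRW} named this \emph{fairness gerrymandering}, and proposed to impose the fairness constraint on every group in a class $\cG$ of bounded VC dimension. Even checking such a constraint is as hard as agnostic learning, so their learning algorithm is a reduction. It calls one oracle that learns over the hypothesis class $\cH$, and another that audits over $\cG$. Each call is a full training run, which makes the number of calls the main cost of the reduction.

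Known ways of solving this problem are of two kinds. \emph{Averaging} methods, which include no-regret dynamics, have bounds of order $\nu^{-2}$ or worse for accuracy $\nu$. \emph{Cutting-plane} methods depend only logarithmically on $\nu$, but their bounds are at least linear in the number $n$ of examples. Subsampling brings $n$ down to about $d/\nu^2$, so the two kinds stop at the same place.

\begin{example}
Fix $\cH$ and $\cG$, for instance two classes of linear threshold functions. Suppose that we want the optimization error to match the sampling error, so that $\nu=n^{-1/2}$. The algorithm of \cite{KNRW} then makes $\tilde O(n^{9/2})$ calls. The best averaging methods make $\tilde O(n)$ calls, about one training run per example. The algorithm in this paper makes $\tilde O(n^{2/3})$ calls.
\end{example}

\subsection{Our Results}

Let $d$ bound the sum of the VC dimensions of $\cH$ and $\cG$. We prove the following.
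\begin{itemize}
\item The guarantee of the main theorem of \cite{KNRW} can be met in polynomial time with $\tilde O(\min\{d^2\nu^{-4/3},\nu^{-2}\})$ calls to the two oracles together (Theorem~\ref{thm:main}). The first term is the new one.
\item Deterministic algorithms need $\Omega(\nu^{-2})$ calls even when $d=O(\log(1/\nu))$ and $n$ is polynomial in $1/\nu$. Randomized algorithms need $\Omega(\nu^{-1})$ calls in that case, and $\Omega(\nu^{-2})$ calls when $d$ is unrestricted (Theorem~\ref{thm:lower}).
\end{itemize}

The difficulty is as follows. If the two players could compute their exact Follow the Perturbed Leader distributions, then $T\approx1/\nu$ rounds of play would suffice. But they can only sample, and the usual analysis needs about $T$ samples in each round. We estimate only the \emph{changes} in the distributions, on all time scales, at an average cost of about $T^{1/3}$ calls per round. Reused estimates have errors that later play can exploit, and they need not be valid mixed strategies. Most of Section~\ref{sec:learning} is devoted to these two problems.

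The result has limits. It improves on $\nu^{-2}$ when $d$ is below $\nu^{-1/3}$, up to logarithmic factors that we have not optimized. We do not know whether the exponent $4/3$ can be lowered to $1$.

\subsection{Further Related Work}

The reduction of \cite{KNRW} builds on that of Agarwal et al.\ \cite{ABDLW}, in which the groups are listed explicitly. With the parameters given in \cite{KNRW}, it runs for $\tilde O(\sqrt n\,\nu^{-4})$ rounds of $\tilde O(d\nu^{-4})$ calls each. Multicalibration \cite{HKRR} and oracle-efficient multi-group learning \cite{Oko} also protect rich classes of groups, but they do not minimize error subject to parity constraints.

In terms of the bound, the closest work is on saddle point problems whose domains are given by linear optimization oracles. Juditsky and Nemirovski \cite{JN} and Cox, Juditsky and Nemirovski \cite{CJN} obtain accuracy $\eps$ with $O(\eps^{-2})$ calls. After the reformulation in Section~\ref{sec:game}, this gives $\tilde O(\nu^{-2})$, the best bound we know how to derive from the literature. Suggala and Netrapalli \cite{SN} obtain the same exponent with optimistic Follow the Perturbed Leader, using $T$ rounds of $T$ samples. Recent work \cite{BGMM,MG,LGD} minimizes Euclidean-Lipschitz convex functions over an $\ell_1$ ball with $\tilde O(1/\eps)$ subgradient queries. There the domain is explicit, and optimizing over it is not counted. For example, the Steiner point method of \cite{MG} solves $\tilde O(\eps^{-3})$ linear programs. In our problem neither domain is explicit. We use the Steiner point method in our last step, after an explicit domain has been found.

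Several of our tools are borrowed. We view perturbation as smoothing, as in \cite{ALST}, and we use negative terms in regret bounds, as in \cite{SALS}. Our update is related to Halpern's anchoring \cite{Hal} and to the multipliers of Zames and Falb \cite{ZF}. The estimators come from multilevel Monte Carlo \cite{Gil} and Gaussian smoothing \cite{NS}; see \cite{CJST} for variance reduction in explicit matrix games. Lemma~\ref{lem:reweight} adapts the self-balancing walk of Alweiss, Liu and Sawhney \cite{ALS}.

\section{Model and Preliminaries}

We work with a dataset of $n$ individuals with labels $\ell\in\{0,1\}^n$; generalization is treated in \cite{KNRW}. We identify each classifier $h\in\cH$ and each group $g\in\cG$ with its vector of values in $\{0,1\}^n$. As in \cite{KNRW}, $\cH$ contains a constant classifier. We are given a number $d\ge1$ with $\mathrm{VCDIM}(\cH)+\mathrm{VCDIM}(\cG)\le d$. By Sauer's Lemma, $|\cH||\cG|\le(n+1)^d$.

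A randomized classifier is a distribution over $\cH$. Its error and fairness depend only on its mean $p\in[0,1]^n$. If $\bar\ell$ is the fraction of positive labels, then $\err(p)=\bar\ell+\ip{\mathbf 1-2\ell}{p}/n$. Let $S_0\ne\emptyset$ be the set of negative examples.

\begin{definition}[False Positive Subgroup Fairness \cite{KNRW}]
Let $\bar g$ be the mean of $g$ on $S_0$, and let $c^g_i=(g_i-\bar g)\mathbf 1[i\in S_0]$. The unfairness of $p$ is
\[
\unf(p)=\max_{g\in\cG}\ \Pr[g=1,\ell=0]\cdot|\mathrm{FP}(p)-\mathrm{FP}(p,g)|=\max_{g\in\cG}\frac{|\ip{c^g}{p}|}{n},
\]
where $\mathrm{FP}(p)$ and $\mathrm{FP}(p,g)$ are the false positive rates overall and within $g$.
\end{definition}

Statistical parity and false negative rates differ only in the choice of $S_0$, and our algorithm applies to them as well.

\begin{definition}[Fair ERM]
Given $\gamma\in[0,1]$, let $\OPT$ be the least error of a randomized classifier with $\unf(p)\le\gamma$. A \emph{$\nu$-solution} is a randomized classifier with $\err(p)\le\OPT+\nu$ and $\unf(p)\le\gamma+\nu$.
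\end{definition}

\paragraph{Oracles.} Given $c\in\R^n$, the cost-sensitive classification oracle $\CSC(\cH)$ returns a minimizer of $\ip ch$ over $\cH$, breaking ties arbitrarily. The oracle $\CSC(\cG)$ does the same over $\cG$. An algorithm is \emph{black-box} if it accesses the classes only through these oracles, and its output is supported on oracle answers and the constant classifier.

\paragraph{Computation and notation.} We count real arithmetic, drawing a Gaussian, and solving an explicit linear program of polynomial size as polynomial time steps. The Euclidean norm is $|\cdot|$, and $\xi,\xi'$ are independent standard Gaussian vectors. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. Appendix~\ref{app:tools} lists the standard inequalities we use.

\section{Worst-Case Limits on Oracle Algorithms}

We first show that $\nu^{-2}$ is a real barrier. The proof counts the classifiers in the output, as in the usual sparsity lower bounds for Frank--Wolfe methods \cite{Jag}.

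\begin{theorem}\label{thm:lower}
Let $\nu\le1/8$. On datasets of size $n=O(\nu^{-4})$, a black-box algorithm that outputs a $\nu$-solution needs, in the worst case,
\begin{enumerate}
\item $\Omega(\nu^{-2})$ calls if $d$ is unrestricted;
\item $\Omega(\nu^{-2})$ calls if it is deterministic, even for $d=O(\log(1/\nu))$;
\item $\Omega(\nu^{-1})$ calls, even for $d=O(\log(1/\nu))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\gamma=\nu$ and $M=\lceil\nu^{-2}\rceil$. There are four-wise independent uniform signs $\chi_1,\dots,\chi_M$ on a uniform sample space $S_0$ of size $O(M^2)$ \cite{ABI}. Add equally many positive examples. Let $h_j$ equal $1$ on the positive examples and $(1+\chi_j)/2$ on $S_0$, and let $\cH=\{0,h_1,\dots,h_M\}$.

Consider a mixture with weight $w_j$ on $h_j$, and put $Z=\sum_jw_j\chi_j$. Its error is $\frac12-\frac14\sum_jw_j$, and its unfairness on a group $g$ is $\frac14|\E_{S_0}gZ|$. The maximum over all possible groups is $\frac18\E|Z|$. Since $\E Z^2=|w|^2$ and $\E Z^4\le3|w|^4$, H\"older's inequality gives $|w|/\sqrt3\le\E|Z|\le|w|$. So the uniform mixture of the $h_j$ is $\gamma$-fair for every $\cG$, and $\OPT=1/4$. Every $\nu$-solution therefore has $\sum_jw_j\ge1/2$. Suppose that it uses $r$ of the $h_j$.

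(1) Let $\cG$ contain all groups. Then $1/(16\sqrt{3r})\le2\nu$, so $r\ge r_0:=1/(3072\nu^2)$.

(2) Give the algorithm $d=2\log_2(M+1)$. Run it with the oracle for all groups until it halts or has made $\lceil r_0\rceil$ calls. Let $\cG$ consist of the groups returned so far and one more group. If there is an output, the extra group is the one on which it is most unfair; otherwise it is arbitrary. Then $|\cH|,|\cG|\le M+1$, and every answer given is also correct for $\cG$. On this instance the algorithm either makes at least $r_0$ calls or, by (1), fails.

(3) Let $\cG=\{h_1,\dots,h_M\}$. The unfairness is $\max_jw_j/8$, so $r\ge1/(32\nu)$.
\end{proof}

\section{A Faster Learning Algorithm for Subgroup Fairness}\label{sec:learning}

This section proves our main result.

\begin{theorem}\label{thm:main}
For all $\nu,\delta\in(0,1)$, there is a polynomial time black-box algorithm that outputs a $\nu$-solution of Fair ERM with probability at least $1-\delta$. The total number of calls to $\CSC(\cH)$ and $\CSC(\cG)$ is at most
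\[
\min\Big\{\frac{d^2}{\nu^{4/3}},\ \frac1{\nu^2}\Big\}\cdot\mathrm{polylog}\Big(\frac{2nd}{\nu\delta}\Big).
\]
\end{theorem}

\paragraph{Overview.} The proof has four steps. Proofs of lemmas are in Appendix~\ref{app:proofs}.
\begin{itemize}
\item \textbf{Step 1: A symmetric game.} We reduce Fair ERM to a skew-symmetric game whose strategies lie in a Euclidean unit ball.
\item \textbf{Step 2: Long memory.} We give a learning rule whose regret bound contains a negative term for the movement between every pair of rounds.
\item \textbf{Step 3: Multilevel dynamics.} We run this rule on estimates assembled from old samples. The negative terms pay for the sampling errors. This shows that the oracle answers collected along the way support an approximate equilibrium.
\item \textbf{Step 4: Extraction.} We find such an equilibrium with few further calls.
\end{itemize}

\subsection{Rewriting Fair ERM as a Symmetric Game}\label{sec:game}

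A \emph{symmetric game} consists of a finite set $Y\ne\{0\}$ in the unit ball of $\R^m$ and a known skew-symmetric matrix $J$ of operator norm at most $1$. We are given $k\ge1$ with $|Y|\le e^k$. Let
\[
f(z)=\max_{y\in Y}\ip yz .
\]
An oracle returns a maximizer $y(z)$, and hence also the value $f(z)$. For $x\in\mathrm{conv}(Y)$ we have $f(Jx)\ge\ip x{Jx}=0$. We call $x$ an \emph{$\eps$-equilibrium} if $f(Jx)\le\eps$. One oracle call checks this.

Given a guess $\sigma\in[0,1]$ for $\OPT$, let $V_\sigma(p)=\max\{\err(p)-\sigma,\unf(p)-\gamma\}$. Define
\[
a(p)=\tfrac12\Big(\frac p{\sqrt n},1\Big),\qquad
Q_\sigma=\Big\{\tfrac12\Big(\frac{\mathbf 1-2\ell}{\sqrt n},\bar\ell-\sigma\Big)\Big\}\cup\Big\{\tfrac12\Big(\frac{\pm c^g}{\sqrt n},-\gamma\Big):g\in\cG\Big\}.
\]
All these vectors have squared norm at most $1/2$, and $V_\sigma(p)=4\max_{q\in Q_\sigma}\ip q{a(p)}$. Take $Y=a(\cH)\times Q_\sigma$ and $J(a,q)=(-q,a)$. This is a symmetric game with $m=2n+2$ and $k=d\ln(n+1)+2$. As $c^g$ is linear in $g$, computing $y(z)$ takes one call to $\CSC(\cH)$ and two to $\CSC(\cG)$. For $x=(a(p),q)\in\mathrm{conv}(Y)$,
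\begin{equation}\label{eq:gap}
4f(Jx)=V_\sigma(p)-4\min_{h\in\cH}\ip{a(h)}q\ \ge\ V_\sigma(p)-\min_{p'\in\mathrm{conv}(\cH)}V_\sigma(p').
\end{equation}
So it suffices to solve symmetric games. The following baseline is a special case of the method of \cite{JN,CJN}.

\begin{lemma}\label{lem:base}
A mixture of oracle answers that is an $\eps$-equilibrium can be computed with $\lceil4/\eps^2\rceil$ calls.
\end{lemma}

\paragraph{Parameters.} Until the proof of Theorem~\ref{thm:main}, we fix a symmetric game and $\eps\in(0,1)$ with $k\le\eps^{-1/3}$. For a large absolute constant $C_0$, let
\[
L=C_0\ln(2mk/\eps),\qquad W=\sqrt{kL},\qquad \eta=L^{-2},\qquad\kappa=(WL^3)^{-1/2}.
\]
Let $T$ be the least power of two that is at least $WL^4/\eps$. Then $T\ge W^4$ and $1+\log_2T\le L$. Let $\tau_0$ be the least power of two that is at least $(T/W^4)^{1/3}$. The sample sizes are
\[
N_\tau=\lceil W^2L^2\sqrt{\tau T}\,\rceil,\qquad b=\lceil W^4L^2\tau_0\rceil .
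\]
Constants hidden by $\lesssim$ never depend on $C_0$. We write $\negl$ for any quantity bounded by $C(mkL/\eps)^Ce^{-L/C}$, with $C$ an absolute constant independent of $C_0$. Such a quantity remains negligible when multiplied by a fixed polynomial in the parameters, and it is at most $1$ once $C_0$ is large.

\paragraph{Two norms.} Let $\cA$ be the set of unit vectors $(y-y')/|y-y'|$ for distinct $y,y'\in Y\cup\{0\}$. It is symmetric, and $\ln|\cA|\le W^2$. Define
\[
\|x\|=\inf\Big\{\sum_{a\in\cA}|c_a|:x=\sum_{a\in\cA}c_aa\Big\},\qquad\|e\|_*=\max_{a\in\cA}\ip a{Je}.
\]
We measure movement in $\|\cdot\|$ and estimation error in the seminorm $\|\cdot\|_*$. We have $|x|\le\|x\|$, with equality when $x$ is a difference of two points of $Y\cup\{0\}$. Also $\ip x{Je}\le\|x\|\|e\|_*$ and $f(Je)\le\|e\|_*\le|e|$.

\subsection{Learners with Long Memory}

Given inputs $r_1,r_2,\dots$, the \emph{long-memory rule} maintains the states
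\begin{equation}\label{eq:rule}
z_0=0,\qquad z_t=r_t+\sum_{s=1}^{t-1}\frac{z_s}{(t-s)(t-s+1)}.
\end{equation}
A learner with a differentiable convex potential $\Psi$ plays $\nabla\Psi(z_t)$. Write $B_\Psi(z,z')=\Psi(z)-\Psi(z')-\ip{\nabla\Psi(z')}{z-z'}\ge0$ for the Bregman divergence.

\begin{lemma}[Regret]\label{lem:regret}
Suppose that $\ip xz\le\Psi(z)-\Psi(0)+R$ for all $z$. Then for every input sequence,
\[
\sum_{t=1}^\tau\ip{x-\nabla\Psi(z_t)}{r_t}+\frac12\sum_{0\le s<t\le\tau}\frac{B_\Psi(z_s,z_t)}{(t-s)^2}\le R(1+\ln\tau).
\]
\end{lemma}

The state $z_t$ includes $r_t$, so in self-play the input must come from the previous round. The next lemma bounds the cost of this delay by a sum of the same shape. It is a discrete form of the classical bound on the area of a curve by its squared $H^{1/2}$ norm.

\begin{lemma}[Delay]\label{lem:area}
For any $v_1,\dots,v_{T-1}\in\R^m$,
\[
\sum_{t=1}^{T-2}\ip{v_{t+1}}{Jv_t}\le\sum_{1\le s<t<T}\frac{|v_t-v_s|^2}{(t-s)^2}+4L\max_t|v_t|^2 .
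\]
\end{lemma}

\paragraph{The main learner.} Its potential is $\Phi(z)=\E f(z+\xi)$. It plays the expected perturbed leader,
\[
\nabla\Phi(z)=\E\,y(z+\xi)=\E[\xi f(z+\xi)].
\]
We have $f\le\Phi$ and $\Phi(0)\le\sqrt{2k}\le W$. So Lemma~\ref{lem:regret} applies to every $x\in Y$ with $R=W$. When two states have small divergence, using the same perturbation at both gives similar answers.

\begin{lemma}[Stability]\label{lem:stable}
Let $B^+(z,z')=B_\Phi(z,z')+2e^{-L}|z-z'|$. For all $z,z'$:
\begin{enumerate}
\item[(a)] $|\nabla\Phi(z)-\nabla\Phi(z')|^2\le2B_\Phi(z,z')$;
\item[(b)] $\|\nabla\Phi(z)-\nabla\Phi(z')\|^2\le\big(\E|y(z+\xi)-y(z'+\xi)|\big)^2\lesssim WL\,B^+(z,z')$;
\item[(c)] $\mathrm{Var}\big(f(z'+\xi)-f(z+\xi)\big)\lesssim WL\,B^+(z,z')+\negl$.
\end{enumerate}
\end{lemma}

\paragraph{The reweighting learners.} A sample mean has error of order $N^{-1/2}$. After a slight reweighting, its error in $\|\cdot\|_*$ is of order $N^{-1}$.

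\begin{lemma}[Reweighting]\label{lem:reweight}
Let $X_1,\dots,X_N$ be i.i.d.\ with mean $\mu$ and $|X_i|\le2$, where $N\le N_T$. There are $\alpha_1^*,\dots,\alpha_N^*\in[-\kappa,\kappa]$, determined by the sample and its law, such that $E=\frac1N\sum_i(1+\alpha^*_i)X_i-\mu$ satisfies
\[
|\E E|\le\negl\qquad\text{and}\qquad\E\|E\|_*^2\lesssim W^4L^4/N^2 .
\]
\end{lemma}

The algorithm cannot compute $\alpha^*$, because it does not know the law. Instead, each batch of samples gets its own learner, which competes with all reweightings. For a batch of differences of points of $Y\cup\{0\}$, let $\rho=\frac1N\sum_i|X_i|$ and
\begin{equation}\label{eq:psi}
\Psi(z)=\max_{\alpha\in[-\kappa,\kappa]^N}\frac1N\sum_{i=1}^N\Big(\alpha_i\ip{X_i}z-\frac\rho2|X_i|\alpha_i^2\Big).
\end{equation}
The maximizer $\alpha_i(z)$ is $\ip{X_i}z/(\rho|X_i|)$ clipped to $[-\kappa,\kappa]$, or $0$ if $X_i=0$. The learner plays $\nabla\Psi(z)=\frac1N\sum_i\alpha_i(z)X_i$, which needs no oracle call.

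\begin{lemma}\label{lem:psi}
For every $\alpha\in[-\kappa,\kappa]^N$, the vector $x=\frac1N\sum_i\alpha_iX_i$ has $\|x\|\le\kappa\rho$ and satisfies the hypothesis of Lemma~\ref{lem:regret} with $R=\kappa^2\rho^2$. Moreover, $\|\nabla\Psi(z)-\nabla\Psi(z')\|^2\le2B_\Psi(z,z')$.
\end{lemma}

\subsection{Solving the Game with Multilevel Dynamics}

A \emph{block} is an integer interval $I=[j\tau,(j+1)\tau)\subseteq[1,T)$, where $\tau$ is a power of two and $j\ge1$, such that $j=1$ or $\tau\ge\tau_0$. Blocks with $j=1$ are \emph{roots}. Every other block $I$ lies in a block $I^\uparrow$ of twice its length. The blocks containing a round $t$ form a chain, from a root down to a smallest block $I(t)$ of length at most $\tau_0$.

Let $I^-=I-|I|\subseteq[0,T)$ be the interval of equal length just before $I$. Define
\[
\mu_I=\frac1{|I|}\sum_{s\in I^-}\nabla\Phi(z_s),
\]
and let $\mu'_I=0$ for roots and $\mu_I'=\mu_{I^\uparrow}$ otherwise. The algorithm estimates each term of the telescoping sum
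\begin{equation}\label{eq:tele}
\nabla\Phi(z_t)=\sum_{I\ni t}(\mu_I-\mu_I')+\big(\nabla\Phi(z_t)-\mu_{I(t)}\big).
\end{equation}

\paragraph{Algorithm MultilevelPlay.} Set $z_0=\hat x_0=0$. For $t=1,\dots,T-1$:
\begin{enumerate}
\item Let $r_t=\eta J\hat x_{t-1}$, and compute $z_t$ by \eqref{eq:rule}.
\item For each block $I$ that begins at $t$, draw $N_{|I|}$ independent copies $X_{I,i}$ of
\[
y(z_s+\xi)-y(z_{s'}+\xi),\qquad s\text{ uniform in }I^-,\quad s'\text{ uniform in }(I^\uparrow)^-.
\]
For a root, the second term is $0$. Let $\bar X_I$ be the sample mean, and define $\rho_I$ and $\Psi_I$ as in \eqref{eq:psi}.
\item For each block $I\ni t$, let $z_t^I$ be the state of the rule \eqref{eq:rule} run only on the inputs from rounds in $I$. Let $F_{I,t}=\nabla\Psi_I(z_t^I)$.
\item Write $\phi_s(\xi)=f(z_t+\xi)-f(z_s+\xi)$. Let $\bar Z_t$ be the mean of $b$ independent copies of
\[
\big(\phi_s(\xi)-\phi_s(\xi')\big)\,\xi,\qquad s\text{ uniform in }I(t)^- .
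\]
\item Set $\hat x_t=\sum_{I\ni t}(\bar X_I+F_{I,t})+\bar Z_t$.
\end{enumerate}
Finally, draw $N_T$ independent copies of $y(z_s+\xi)$ with $s$ uniform in $[0,T)$. Output the set $P$ of all oracle answers received.

\medskip
Up to factors of $W$ and $L$, blocks of length $\tau$ cost $\sqrt{T/\tau}$ calls per round, and line 4 costs $\tau_0$. These costs meet at $\tau_0\approx T^{1/3}$.

\begin{theorem}\label{thm:pool}
MultilevelPlay makes $O(k^2L^{10}\eps^{-4/3})$ oracle calls. With probability at least $3/4$, $\mathrm{conv}(P)$ contains an $(\eps/3)$-equilibrium.
\end{theorem}

For the analysis, we split $\hat x_t$ into a slowly moving part and a small error. Apply Lemma~\ref{lem:reweight} to the batch of $I$, conditionally on everything drawn before it. The mean is $\mu_I-\mu_I'$. Let $E_I$ be the resulting error, and let $F_I^*=\frac1{N_{|I|}}\sum_i\alpha_i^*X_{I,i}$. The conditional mean of $\bar Z_t$ is $\nabla\Phi(z_t)-\mu_{I(t)}$; let $\zeta_t$ be its deviation from that mean. By \eqref{eq:tele}, for $t\ge1$,
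\[
\hat x_t=v_t+e_t,\qquad v_t=\nabla\Phi(z_t)+\sum_{I\ni t}(F_{I,t}-F_I^*),\qquad e_t=\sum_{I\ni t}E_I+\zeta_t .
\]
Put $v_0=\nabla\Phi(0)$. We always have $|v_t|\le1+4\kappa L\le2$. The negative regret terms and the errors are collected in
\begin{align*}
\cD&=\sum_{0\le s<t<T}\frac{B_\Phi(z_s,z_t)}{(t-s)^2}+\sum_I\ \sum_{s<t\text{ in }I}\frac{B_{\Psi_I}(z^I_s,z^I_t)}{(t-s)^2},\qquad\Delta=1+\E\cD,\\
\cN&=\sum_I|I|^2\,\E\|E_I\|_*^2+\sum_t\E\|\zeta_t\|_*^2 .
\end{align*}
Every cost of the simulation can be bounded in terms of $\Delta$.

\begin{lemma}\label{lem:energy}
The quantity $\Delta$ is finite, and
\begin{align*}
&\text{(a) }\ \E\sum_I\rho_I^2\lesssim WL\Delta, &&\text{(b) }\ \E\sum_{0\le s<t<T}\frac{|v_t-v_s|^2}{(t-s)^2}\lesssim L\Delta,\\
&\text{(c) }\ \E\sum_{0\le s<t<T}\frac{\|v_t-v_s\|^2}{(t-s)^2}\lesssim WL\Delta, &&\text{(d) }\ \cN\lesssim L+\Delta/W .
\end{align*}
\end{lemma}

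The errors are correlated with later play. They do little harm, because later play stays close to earlier play.

\begin{lemma}\label{lem:noise}
$\E\sum_{t=1}^{T-2}\ip{v_{t+1}}{Je_t}\lesssim L(W+\Delta)$.
\end{lemma}

The estimates $\hat x_t$ are not mixed strategies, but their sum is close to a multiple of one.

\begin{lemma}\label{lem:valid}
Let $G=\sum_{t=1}^{T-2}\hat x_t$. There is a nonnegative combination $\tilde x$ of points of $P$, of total weight at least $T/4$, such that $\E\|\tilde x-G\|_*\lesssim L(W+\Delta)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pool}]
The roots and the final batch take $O(N_T)$ calls. Line 4 takes at most $4bT$ calls, and the other blocks take at most $\sum_{\tau\ge\tau_0}2N_\tau T/\tau$, summed over powers of two. Up to a constant, the total is at most
\[
L^2\big(W^4\tau_0T+W^2T^{3/2}\tau_0^{-1/2}\big)\lesssim L^2W^{8/3}T^{4/3}\lesssim k^2L^{10}\eps^{-4/3}.
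\]

Apply Lemma~\ref{lem:regret} to $\Phi$ with comparator $y\in Y$, and to each $\Psi_I$ with comparator $F_I^*$. Adding the inequalities gives, for every outcome,
\[
\sum_{t=1}^{T-1}\ip{y-v_t}{r_t}+\frac\cD2\le LW+L\kappa^2\sum_I\rho_I^2 .
\]
We have $r_1=0$ and $r_{t+1}=\eta J(v_t+e_t)$ for $t\geq1$. Maximizing over $y$ and using $f(J\tilde x)\le f(JG)+\|\tilde x-G\|_*$, we obtain
\[
\eta f(J\tilde x)+\frac\cD2\le LW+L\kappa^2\sum_I\rho_I^2+\eta\sum_{t=1}^{T-2}\ip{v_{t+1}}{Jv_t}+\eta\sum_{t=1}^{T-2}\ip{v_{t+1}}{Je_t}+\eta\|\tilde x-G\|_* .
\]
Take expectations. The second term on the right is $\lesssim\Delta/L$ by Lemma~\ref{lem:energy}(a). The third is $\lesssim\Delta/L$ by Lemmas~\ref{lem:area} and~\ref{lem:energy}(b). The last two are $\lesssim(W+\Delta)/L$ by Lemmas~\ref{lem:noise} and~\ref{lem:valid}. Thus, for a constant $C$ independent of $C_0$,
\[
\eta\,\E f(J\tilde x)+\frac{\Delta-1}2\le LW+\frac{C(W+\Delta)}L .
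\]
For large $C_0$ we have $L\ge2C$. Since $\Delta$ is finite, it follows that $\eta\,\E f(J\tilde x)\le2LW$.

Let $x^*\in\mathrm{conv}(P)$ be $\tilde x$ divided by its total weight. Then $f(Jx^*)\ge0$ and $\E f(Jx^*)\le8WL^3/T\le8\eps/L$. By Markov's inequality, $f(Jx^*)>\eps/3$ with probability at most $24/L\le1/4$.
\end{proof}

\subsection{Extracting a Fair Classifier}

The weights of $x^*$ are not known to the algorithm. But $P$ is explicit, so the Steiner point method \cite{BKLLS,MG,LGD} now applies. We prove the version we need in the appendix.

\begin{lemma}\label{lem:extract}
Suppose that $P\subseteq Y$ is given and $\mathrm{conv}(P)$ contains an $(\eps/3)$-equilibrium. With probability at least $3/4$, one can find a mixture over $P$ that is an $\eps$-equilibrium, in polynomial time and with at most $T$ oracle calls.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eps=\nu/8$, and consider the game of Section~\ref{sec:game} for a guess $\sigma$. If $k>\eps^{-1/3}$, solve it by Lemma~\ref{lem:base}. In this case $\eps^{-2}\le k^2\eps^{-4/3}$. Otherwise $k^2\eps^{-4/3}\le\eps^{-2}$, and we use Theorem~\ref{thm:pool} followed by Lemma~\ref{lem:extract}. This succeeds with probability at least $1/2$, and success can be checked. So $O(\log(1/\delta'))$ repetitions reduce the failure probability to $\delta'$.

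Let $p$ be the randomized classifier in the resulting $\eps$-equilibrium. Accept $\sigma$ if $V_\sigma(p)\le\nu/2$, which two calls to $\CSC(\cG)$ decide. By \eqref{eq:gap}, every $\sigma\ge\OPT$ is accepted, including $\sigma=1$. Bisect $[0,1]$, keeping an accepted upper endpoint and a lower endpoint that is at most $\OPT$. After $O(\log(2/\nu))$ games, the upper endpoint is at most $\OPT+\nu/2$, and its classifier is a $\nu$-solution. Take $\delta'$ to be $\delta$ divided by the number of games. Since $k=O(d\log(2n))$, the number of calls is as claimed.
\end{proof}

\appendix

\section{Concentration Inequalities}\label{app:tools}

\begin{theorem}[Gaussian inequalities \cite{Pis}]\label{thm:gauss}
For continuously differentiable, integrable $\phi$, we have $\E|\phi(\xi)-\mathrm{med}\,\phi|\le\sqrt{\pi/2}\,\E|\nabla\phi(\xi)|$. If $\phi$ is $2$-Lipschitz, then $\E(\phi(\xi)-\mathrm{med}\,\phi)^4\lesssim1$.
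\end{theorem}

\begin{theorem}[\cite{Fre}]\label{thm:freedman}
Let $S$ be a sum of real martingale differences that are bounded by $c$ and whose conditional variances sum to at most $V$. Then $\Pr[|S|\ge r]\le2\exp(-r^2/(2V+2cr/3))$.
\end{theorem}

\begin{theorem}[\cite{JN08}]\label{thm:type}
Martingale differences $M_j\in\R^q$ satisfy $\E\|\sum_jM_j\|_\infty^2\lesssim\ln(2q)\sum_j\E\|M_j\|_\infty^2$. In particular, martingale differences in $\R^m$ satisfy $\E\|\sum_jM_j\|_*^2\lesssim W^2\sum_j\E\|M_j\|_*^2$.
\end{theorem}

\section{Missing Proofs in Section~\ref{sec:learning}}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Let $R=\lceil4/\eps^2\rceil$. Run $R$ steps of online gradient ascent on the unit ball from $w_1=0$, with step size $1/(2\sqrt R)$ and gain vectors $J(y_t-w_t)$, where $y_t=y(Jw_t)$. For $y\in Y$, the choice of $y_t$ and skew-symmetry give
\[
\ip y{Jy_t}\le\ip y{J(y_t-w_t)}+\ip{y_t}{Jw_t}=\ip{y-w_t}{J(y_t-w_t)} .
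\]
The right side sums to the regret against $y$, which is at most $2\sqrt R$. So the average of the $y_t$ is an $\eps$-equilibrium.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
Let $\pi_u=1/(u(u+1))$, so that $\sum_{u\ge j}\pi_u=1/j$. Set $z_s=0$ for $s\le0$. Then $r_t=\sum_{u\ge1}\pi_u(z_t-z_{t-u})$. Let $q_t=\ip x{z_t}-\Psi(z_t)+\Psi(0)$. This is at most $R$, and it vanishes for $t\le0$. By the definition of the divergence,
\[
\ip{x-\nabla\Psi(z_t)}{z_t-z_s}+B_\Psi(z_s,z_t)=q_t-q_s .
\]
Multiply by $\pi_{t-s}$, and sum over $1\le t\le\tau$ and all $s<t$. The right side becomes $\sum_{t=1}^\tau q_t/(\tau-t+1)\le R(1+\ln\tau)$. On the left, discard the divergences with $s<0$ and use $\pi_u\ge1/(2u^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:area}]
Extend $v$ by zero to all integers, and let $\hat v(\omega)=\sum_tv_te^{-it\omega}$. By skew-symmetry, the left side equals $\frac12\sum_t\ip{v_{t+1}-v_{t-1}}{Jv_t}$. By Parseval's identity, this is at most $\frac1{2\pi}\int_{-\pi}^\pi|\sin\omega||\hat v(\omega)|^2d\omega$. For $|\omega|\le\pi$,
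\[
|\sin\omega|\le\pi|\omega|-\frac{\omega^2}2=\sum_{u\ge1}\frac{|1-e^{iu\omega}|^2}{u^2}.
\]
Parseval's identity again gives the bound $\sum_{s<t}|v_t-v_s|^2/(t-s)^2$, summed over all integers. The pairs with one index outside $[1,T)$ contribute at most $\sum_t|v_t|^2(\frac2t+\frac2{T-t})\le4L\max_t|v_t|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
We have $u^\top\nabla^2\Phi(z)u=\E[\ip u\xi\ip u{y(z+\xi)}]\le|u|^2$. So $\Phi$ is convex with a $1$-Lipschitz gradient, and (a) is the standard co-coercivity inequality. The first inequality in (b) is the triangle inequality for $\|\cdot\|$.

For the rest, replace $f$ by $f_\beta(z)=\beta^{-1}\ln\sum_ye^{\beta\ip yz}$ and $y(z)$ by $\nabla f_\beta(z)$, also in the definition of $\Phi$. This function is smooth and convex, with bounded Hessian and gradient in $\mathrm{conv}(Y)$. As $\beta\to\infty$ it converges to $f$ uniformly, and its gradient converges to $y(z)$ almost everywhere. So it suffices to prove bounds that are uniform in $\beta$.

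Let $u=z'-z$, $\phi(\xi)=f_\beta(z'+\xi)-f_\beta(z+\xi)$ and $H_s=\nabla^2f_\beta(z+su+\xi)$. Then
\[
\int_0^1s\,\E[u^\top H_su]\,ds=B_\Phi(z,z'),\qquad\int_0^1\E[u^\top H_su]\,ds\le2|u| .
\]
Also $\nabla\phi=\int_0^1H_su\,ds$ and $|H_su|^2\le(\mathrm{tr}H_s)\,u^\top H_su$. For any function $w(\xi)\ge0$, Cauchy--Schwarz with weight $s+e^{-L}$ now gives
\begin{equation}\label{eq:weighted}
\big(\E[w|\nabla\phi|]\big)^2\le B^+\int_0^1\frac{\E[w^2\,\mathrm{tr}H_s]}{s+e^{-L}}\,ds\le2L\,B^+\sup_s\E[w^2\,\mathrm{tr}H_s],
\end{equation}
where $B^+=B^+(z,z')$. By Gaussian integration by parts,
\[
\E\,\mathrm{tr}H_s=\E\ip\xi{\nabla f_\beta(z+su+\xi)}\le\E f(\xi)\le W.
\]
Taking $w=1$ proves (b).

For (c), let $\psi=\phi-\mathrm{med}\,\phi$ and $Q=\E[|\psi||\nabla\phi|]$. Theorem~\ref{thm:gauss}, applied to $\psi|\psi|$, gives $\E\psi^2\lesssim Q$. Since $\phi$ is $2$-Lipschitz, $\E\psi^4\lesssim1$. The union bound gives $\Pr[f(\xi)>W+r]\le e^{k-(W+r)^2/2}$. So $\E[\psi^2(f(\xi)-W)_+]\le\negl$ by Cauchy--Schwarz. Integrating by parts, with $\nabla f_\beta$ evaluated at $z+su+\xi$,
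\[
\E[\psi^2\,\mathrm{tr}H_s]=\E[\psi^2\ip\xi{\nabla f_\beta}]-2\E[\psi\ip{\nabla\phi}{\nabla f_\beta}]\le W\E\psi^2+\negl+2Q\lesssim WQ+\negl .
\]
With $w=|\psi|$, \eqref{eq:weighted} gives $Q^2\lesssim LB^+(WQ+\negl)$. Either $Q$ is at most this negligible term, or dividing by $Q$ gives $Q\lesssim WLB^+$. Since $\mathrm{Var}\,\phi\le\E\psi^2\lesssim Q$, (c) follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reweight}]
Let $\theta=\kappa^2/L=1/(WL^4)$. Write $X^\circ=X/|X|$, with $0^\circ=0$, and $\Sigma=\E[X(X^\circ)^\top]$. Then $0\preceq\Sigma\preceq2\,\mathrm{Id}$. Let $\E_{i-1}$ denote expectation given $X_1,\dots,X_{i-1}$. Starting from $U_0=0$, let $\alpha_i^*$ be $-\theta\ip{X_i^\circ}{U_{i-1}}$ clipped to $[-\kappa,\kappa]$, and define
\begin{align*}
M_i&=(1+\alpha_i^*)X_i-\E_{i-1}[(1+\alpha_i^*)X_i],\qquad U_i=(\mathrm{Id}-\theta\Sigma)U_{i-1}+M_i,\\
R_i&=\E_{i-1}\big[(\alpha_i^*+\theta\ip{X_i^\circ}{U_{i-1}})X_i\big].
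\end{align*}
Then $(1+\alpha_i^*)X_i-\mu=U_i-U_{i-1}+R_i$. Hence $NE=U_N+\sum_iR_i$, and $\E U_N=0$.

Fix $i$ and a vector $a$ with $|a|\le1$. Let $a_j=(\mathrm{Id}-\theta\Sigma)^{i-j}a$, so that $\ip a{U_i}=\sum_{j\le i}\ip{a_j}{M_j}$. The summands are martingale differences bounded by $8$. Their conditional variances are at most $4\E\ip{a_j}X^2\le8a_j^\top\Sigma a_j$. Diagonalizing $\Sigma$ and summing a geometric series shows that $\sum_ja_j^\top\Sigma a_j\le1/\theta$. By Theorem~\ref{thm:freedman}, for an absolute $c>0$,
\begin{equation}\label{eq:tail}
\Pr[|\ip a{U_i}|\ge r]\le2\exp(-c\min\{\theta r^2,r\}).
\end{equation}
A union bound over $a\in J^\top\cA$ gives $\E\|U_N\|_*^2\lesssim W^2/\theta+W^4\lesssim W^4L^4$.

For $r\ge\kappa/\theta=L/\kappa$, the bound \eqref{eq:tail} is at most $2e^{-c\kappa r}$. Since $X_i^\circ$ is independent of $U_{i-1}$,
\[
\E|R_i|^2\le4\,\E\big(\theta|\ip{X_i^\circ}{U_{i-1}}|-\kappa\big)_+^2\le\negl .
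\]
Both claims follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
The bound on $\|x\|$ holds because $\|X_i\|=|X_i|$. Substituting $\alpha$ in \eqref{eq:psi} gives $\Psi(z)\ge\ip xz-\kappa^2\rho^2/2$, and $\Psi(0)=0$. Finally, $B_\Psi(z,z')$ is the amount by which $\alpha(z')$ is suboptimal in the maximization that defines $\Psi(z)$. Strong concavity and then Cauchy--Schwarz give
\[
B_\Psi(z,z')\ge\frac\rho{2N}\sum_i|X_i|\big(\alpha_i(z)-\alpha_i(z')\big)^2\ge\frac12\Big(\frac1N\sum_i|X_i||\alpha_i(z)-\alpha_i(z')|\Big)^2 .
\]
The last expression is at least $\frac12\|\nabla\Psi(z)-\nabla\Psi(z')\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Each $\phi_s$ is $2$-Lipschitz, so $\E|\hat x_t|\lesssim L+\sqrt m$. Every state has norm at most $\sum_t|r_t|$, and every potential is $1$-Lipschitz. Hence $\Delta$ is finite and $e^{-L}\E|z_t-z_s|\le\negl$. Writing $B^+_{st}=B^+(z_s,z_t)$ for $s<t$, we get
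\begin{equation}\label{eq:bplus}
\E\sum_{0\le s<t<T}\frac{B^+_{st}}{(t-s)^2}\le\Delta .
\end{equation}
There are at most $L$ block lengths, and at most $T/\tau$ blocks of length $\tau$.

(a) The roots contribute at most $L$. For another block $I$ of length $\tau$, condition on the past and let $\lambda_I=\E|X_{I,1}|$. Since $|X_{I,1}|\le2$,
\[
\E\rho_I^2\le\lambda_I^2+2\lambda_I/N_\tau\le2\lambda_I^2+N_\tau^{-2}.
\]
The terms $N_\tau^{-2}$ sum to $O(1)$ over all blocks. By Jensen's inequality and Lemma~\ref{lem:stable}(b), $\lambda_I^2\lesssim WL\tau^{-2}\sum B^+_{st}$. Here the sum is over pairs $s<t$ with one index in $I^-$ and the other in $(I^\uparrow)^-$. Such a pair has $t-s<3\tau$, and it occurs for at most two blocks of length $\tau$. Summing $\tau^{-2}$ over powers of two above $(t-s)/3$ gives $O((t-s)^{-2})$. Now apply \eqref{eq:bplus}.

(b), (c) By Lemma~\ref{lem:stable} and \eqref{eq:bplus}, the sequence $\nabla\Phi(z_t)$ contributes $O(\Delta)$ to (b) and $O(WL\Delta)$ to (c). Let $u^\tau_t=F_{I,t}-F_I^*$ if $t$ lies in a block $I$ of length $\tau$, and $u_t^\tau=0$ otherwise. For $s<t$ in the same such block, Lemma~\ref{lem:psi} gives $\|u_t^\tau-u_s^\tau\|^2\le2B_{\Psi_I}(z^I_s,z^I_t)$. For the other pairs, use $\|u_t^\tau\|\le2\kappa\rho_I$ on $I$ and $\sum_{t\in I,s\notin I}(t-s)^{-2}\lesssim L$. By Cauchy--Schwarz over the lengths, $u_t=\sum_\tau u_t^\tau$ satisfies
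\[
\sum_{s<t}\frac{\|u_t-u_s\|^2}{(t-s)^2}\lesssim L\Big(\cD+L\kappa^2\sum_I\rho_I^2\Big).
\]
By (a), the expectation is $O(L\Delta)$. Since $v_t=\nabla\Phi(z_t)+u_t$ and $|\cdot|\le\|\cdot\|$, both parts follow.

(d) By Lemma~\ref{lem:reweight},
\begin{equation}\label{eq:blocks}
\sum_I|I|^2\,\E\|E_I\|_*^2\lesssim\sum_\tau\frac T\tau\cdot\tau^2\cdot\frac1{\tau T}\le L .
\end{equation}
It remains to bound $\zeta_t$. Condition on the past, and write $\bar Z_t=\frac1b\sum_iw_i\xi_i$, where $w_i=\phi_{s_i}(\xi_i)-\phi_{s_i}(\xi_i')$. Symmetrization with independent signs $\sigma_i$ gives
\[
\E\|\zeta_t\|_*^2\le\frac4{b^2}\,\E\max_{a\in\cA}\Big(\sum_i\sigma_iw_i\ip a{J\xi_i}\Big)^2 .
\]
Write $\ip a{J\xi_i}=p_{a,i}+q_{a,i}$, where $p_{a,i}$ is its value clipped to $[-\sqrt L,\sqrt L]$. By Hoeffding's inequality in the signs and a union bound, the clipped parts contribute $O(W^2L\,\E|w|^2)$ to the expectation.

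By Cauchy--Schwarz, the remainders contribute $O(\E[|w|^2R])$, where $R=\max_a\sum_iq_{a,i}^2$. For fixed $a$, the variables $\ip a{J\xi_i}$ are independent centered Gaussians of variance at most $1$. So
\[
\E e^{q_{a,i}^2/4}\le1+O(e^{-L/2})\le1+1/b,\qquad\text{and hence}\qquad\E e^{R/4}\le e|\cA|\le e^{1+W^2}.
\]
As $W^2\ge L$, this gives $\E(R-8W^2)_+^2\le\negl$. Since $\E w_i^4\lesssim1$, we get $\E[|w|^2R]\le8W^2\E|w|^2+\negl$.

Finally, $\E w_i^2$ is twice the average of $\mathrm{Var}\,\phi_s$ over $s\in I(t)^-$. Let $\tau=|I(t)|\le\tau_0$, and note that $t-s<2\tau$. Lemma~\ref{lem:stable}(c) gives
\[
\E\|\zeta_t\|_*^2\lesssim\frac{W^3L^2}{b\tau}\sum_{s\in I(t)^-}B^+_{st}+\negl\lesssim\frac1W\sum_{0\le s<t}\frac{B^+_{st}}{(t-s)^2}+\negl .
\]
Sum over $t$ and apply \eqref{eq:bplus}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
In this proof, treat $\zeta_t$ as the error $E_I$ of an extra block $I=\{t\}$, with $I^-=\{t-1\}$. For each block, let $I'=I\cap[1,T-2]$, and let $\bar v_I$ be the average of $v_s$ over $I^-$. The sum to be bounded is $\sum_I\sum_{t\in I'}\ip{v_{t+1}}{JE_I}$.

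The vector $\bar v_I$ is determined before the samples of $I$ are drawn, and $|\bar v_I|\le2$. So $|\E\ip{\bar v_I}{JE_I}|\le\negl$. For what remains,
\[
\sum_{t\in I'}\ip{v_{t+1}-\bar v_I}{JE_I}\le|I|\,\|E_I\|_*\sqrt{A_I},\qquad A_I=\frac1{|I|^2}\sum_{t\in I'}\sum_{s\in I^-}\|v_{t+1}-v_s\|^2 .
\]
A pair $(s,t+1)$ occurs for at most two blocks of each length, and only for lengths at least $(t+1-s)/2$. Hence $\E\sum_IA_I\lesssim WL\Delta$ by Lemma~\ref{lem:energy}(c). By Cauchy--Schwarz and Lemma~\ref{lem:energy}(d), the expected total is at most
\[
\Big(\cN\cdot\E\sum_IA_I\Big)^{1/2}+\negl\lesssim\sqrt{(L+\Delta/W)\,WL\Delta}\le L(W+\Delta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
Write $X_{I,i}=y_{I,i}-y'_{I,i}$ as in line 2 of the algorithm, with $y'_{I,i}=0$ for roots. By the definition of $v_t$, there are numbers $|\beta_{I,i}|\le2\kappa|I|$ such that
\begin{equation}\label{eq:sumv}
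\sum_{t=0}^{T-1}v_t=\sum_{t=0}^{T-1}\nabla\Phi(z_t)+\sum_I\frac1{N_{|I|}}\sum_i\beta_{I,i}(y_{I,i}-y'_{I,i}).
\end{equation}
We use a small part of the first sum to cancel the negative coefficients in the second. In $\sum_I|I|(\mu_I+\mu_I')$, each index $s\in[0,T)$ receives coefficient at most $2$ from each block length. So there are deterministic weights $w_s\in[1-8\kappa L,1]\subseteq[\frac12,1]$ with
\begin{equation}\label{eq:split}
\sum_{t=0}^{T-1}\nabla\Phi(z_t)=\sum_I4\kappa|I|(\mu_I+\mu_I')+T\mu,\qquad\mu=\frac1T\sum_{s=0}^{T-1}w_s\nabla\Phi(z_s).
\end{equation}

Given the past, the $y_{I,i}$ are i.i.d.\ with mean $\mu_I$, and the $y'_{I,i}$ are i.i.d.\ with mean $\mu_I'$. The vectors $w_sy(z_s+\xi)$ from the final batch are i.i.d.\ with mean $\mu$. Apply Lemma~\ref{lem:reweight} to each of these lists, and call the errors $E_I'$, $E_I''$ and $E_{\rm fin}$. Define
\[
\tilde x=\sum_{t=0}^{T-1}v_t+\sum_I4\kappa|I|(E_I'+E_I'')+TE_{\rm fin}.
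\]
This is \eqref{eq:sumv}, with each mean on the right of \eqref{eq:split} replaced by its reweighted sample average. Each $y_{I,i}$ and $y'_{I,i}$ has coefficient at least $(4(1-\kappa)-2)\kappa|I|/N_{|I|}\ge0$. The final batch has nonnegative coefficients of total at least $T(1-\kappa)/2\ge T/4$. So $\tilde x$ has the required form. Moreover,
\[
\tilde x-G=v_0+v_{T-1}+TE_{\rm fin}-\sum_{t=1}^{T-2}e_t+\sum_I4\kappa|I|E_I'+\sum_I4\kappa|I|E_I''.
\]
The first three terms are $O(1)$ in expected $\|\cdot\|_*$. In each of the three sums, collect the terms by batch, and order the batches as they were drawn. The coefficient of a block's error is deterministic and at most $|I|$, and that of $\zeta_t$ is at most $1$. Each error has negligible conditional mean. Subtract these means and apply Theorem~\ref{thm:type}. The bound \eqref{eq:blocks} holds for $E_I'$ and $E_I''$ as well, so
\[
\E\|\tilde x-G\|_*\lesssim W\sqrt{\cN+L}\lesssim W\sqrt L+\sqrt{W\Delta}\lesssim L(W+\Delta).\qedhere
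\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extract}]
For a nonempty polytope $K$, let $h_K(\xi)=\max_{x\in K}\ip x\xi$. Its Steiner point is
\[
\mathrm{st}(K)=\E\big[\mathrm{argmax}_{x\in K}\ip x\xi\big]=\E[\xi\,h_K(\xi)]\in K.
\]
Start from $K_0=\mathrm{conv}(P)$, and run at most $T$ rounds. In round $j$, let $x_j$ be the average of the maximizers over $K_j$ of $\lceil36T/\eps^2\rceil$ independent Gaussian objectives. Each maximizer is found by a linear program in the mixture weights. Call the oracle for $y_j=y(Jx_j)$. If $\ip{y_j}{Jx_j}\le\eps$, output $x_j$. Otherwise let
\[
K_{j+1}=K_j\cap\{x:\ip{y_j}{Jx}\le\eps/3\}.
\]
Report failure if this set is empty or the rounds run out. Under the hypothesis, every $K_j$ contains the $(\eps/3)$-equilibrium.

By Chebyshev's inequality and a union bound, with probability at least $3/4$ we have $|x_j-\mathrm{st}(K_j)|\le\eps/3$ in every round. On this event, each round that does not stop satisfies
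\begin{align*}
\frac\eps3&\le\ip{J^\top y_j}{\mathrm{st}(K_j)-\mathrm{st}(K_{j+1})}=\E_\xi\big[\ip{J^\top y_j}\xi\,(h_{K_j}-h_{K_{j+1}})(\xi)\big]\\
&\le\sqrt L\;\E_\xi(h_{K_j}-h_{K_{j+1}})(\xi)+\negl .
\end{align*}
The last step uses $0\le h_{K_j}-h_{K_{j+1}}\le2|\xi|$ and the Gaussian tail beyond $\sqrt L$. So $\E_\xi h_{K_j}$ drops by at least $\eps/(6\sqrt L)$ in each such round. It always lies in $[0,W]$, so there are at most $6W\sqrt L/\eps<T$ such rounds.
\end{proof}

\end{document}
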